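# ON VARYING-COEFFICIENT INDEPENDENCE SCREENING WHEN ONLY THE ORDER OF THE VISITS IS KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varying-coefficient independence screening ranks covariates by the time integral of the squared marginal coefficient. We ask whether this screening can be done when the visit times are unknown and only their order within each subject is recorded. The times are assumed to be independent draws, unrelated to the observed processes, from an unknown density bounded above and below. For standardized covariates with a moment bound and Sobolev-smooth marginal coefficients, we find the order of the smallest signal that permits sure screening, for arbitrary numbers of visits and arbitrary within-subject dependence. With $n$ subjects, $p\to\infty$ covariates, $m\to\infty$ visits each and smoothness $d$, we also find the exact constant whenever $m^d\log p=o(n)$. A weighted polynomial-score screener attains these limits, and the lower bounds apply to all procedures. For Gaussian covariates with independent errors, we determine the critical order both with and without the order of the visits.

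*Key words and phrases:* Longitudinal data, minimax threshold, order statistics, sure screening property, unknown observation times, varying-coefficient models.

## 1. Introduction

Longitudinal studies often record far more covariates than subjects, and marginal screening is a standard first step in their analysis. Sure independence screening was introduced for linear models by Fan and Lv (2008). It was extended to additive models by Fan, Feng and Song (2011) and to varying-coefficient models by Fan, Ma and Dai (2014). For repeated measurements, Song, Yi and Zou (2014) proposed varying-coefficient independence screening (VIS), which estimates $u_l=\int\beta_l(t)^2dt$, where $\beta_l$ is the marginal coefficient of the $l$th covariate.

Suppose that $u_l\ge\delta$ for the active covariates, that $L$ spline functions are used, and that the numbers of visits are bounded. The exponent in the error bound of Song, Yi and Zou (2014) is then of order $n\delta^2/L^3$, and Cheng et al. (2014) obtained $n\delta^2/L$. See also Chu, Li and Reimherr (2016). All of these methods for repeated measurements use the visit times. So does the minimax theory for mean functions in Cai and Yuan (2011) and Patilea and Saidi (2026).

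Time, however, is integrated out of $u_l$, and the active set does not refer to it either. It is therefore natural to ask whether screening needs the times. Dates may be withheld for privacy, or the coefficients may depend on an unobserved biological time that runs at a different pace in each subject. In such cases only the order of each subject's visits remains. The $j$th visits of two subjects then occur at different unknown times, and no spline basis can be evaluated.

In this paper, we determine what can be screened from the order alone. We keep the sampling scheme of Song, Yi and Zou (2014): subject $i$ has $n_i$ independent visit times, with an unknown density between $M_1$ and $M_2$. We assume standardized covariates, a moment bound, and $\|\beta_l^{(d)}\|\le R$ for active $l$. The answer depends on the design through

$$N_k=\sum_{i=1}^n\prod_{r=1}^k\frac{(n_i-r)_+}{n_i+r},\qquad K_n=\min\{k\ge1:\ N_k\le k^{2d}\log p\}.\tag{1.1}$$

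The smallest signal that permits sure screening has order $K_n^{-2d}$ for every $n_1,\dots,n_n$. If $K_n^2/\max_in_i\to\infty$, the minimax failure probability drops from one to zero at $R^2(2M_1K_n)^{-2d}$.

Two consequences follow. With boundedly many visits, no vanishing signal level can be handled, however large $n$ is. With $m$ visits per subject and $\log p=o(n)$, the parametric level $\log p/n$ is reached if and only if $m$ is at least of order $(n/\log p)^{1/d}$. We also show that for Gaussian covariates with independent errors, and $\log p\le n$, the critical order is $\min\{K_n^{-2d},(\log p/n)^{1/2}\}$.

We know of no earlier study of this screening problem. The closest sampling model is that of Kumar (2013), who bounded from above the error in reconstructing one noiseless bandlimited function from ordered samples at unknown uniform locations. Several of our tools are known.

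- The products in (1.1) are eigenvalues of the Bernstein–Durrmeyer operator (Derriennic (1981); see also Diaconis, Khare and Saloff-Coste (2008)).
- Our scores are, up to normalization, those of sample L-moments and L-comoments (Hosking (1990); Serfling and Xiao (2007)). We aggregate them by the median of means (Nemirovsky and Yudin (1983)).
- Moment matching, and the resolution $\min\{m,(m\log n)^{1/2}\}$, appear in work on binomial mixtures (Vinayak et al. (2019)).
- Bigot and Gadat (2010) treated random shifts of curves as an inverse problem.

The main difficulty is the lower bound. A subject's own trajectory carries information about its visit times, so a procedure could try to reconstruct them. We give a construction in which this cannot help, and in which the information in the whole sample is bounded by the same $N_k$ that governs our screener.

Section 2 defines the screener, and Section 3 gives its properties and the minimax results. Section 4 treats Gaussian covariates. Section 5 has a numerical illustration and Section 6 concludes. All proofs are in the Appendix.

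## 2. Screening from the Order of the Visits

Consider the model

$$Y(t)=\mathbf X(t)'\boldsymbol\alpha(t)+\epsilon(t),\qquad t\in[0,1],\tag{2.1}$$

where the processes are jointly measurable, $E\{\epsilon(t)\mid\mathbf X(t)\}=0$, $EX_l(t)=0$ and $EX_l(t)^2=1$ for $l=1,\dots,p$. We take $p\ge3$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and put

$$\mathcal M_\star=\{l:\|\alpha_l\|>0\},\qquad\beta_l(t)=EX_l(t)Y(t),\qquad u_l=\|\beta_l\|^2.$$

The $n$ subjects carry independent copies of $(\mathbf X,Y)$. Subject $i$ has a nonrandom number $n_i\ge1$ of visits. Its visit times are drawn from a distribution $F$ and sorted as $t_{i1}<\dots<t_{in_i}$. We observe $X_{lij}=X_{li}(t_{ij})$ and $Y_{ij}=Y_i(t_{ij})$. Neither the $t_{ij}$ nor $F$ is known.

Let $\gamma_l=\beta_l\circ F^{-1}$. Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_k$ be the projection onto polynomials of degree at most $k$. For uniform order statistics $V_{1:m}<\dots<V_{m:m}$, define $T_m:L_2[0,1]\to\mathbb R^m$ by

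$$(T_mh)_j=Eh(V_{j:m}).$$

Give $\mathbb R^m$ the inner product $\langle x,y\rangle_m=m^{-1}\sum_jx_jy_j$, with norm $\|\cdot\|_m$. The following lemma is classical (Derriennic (1981)).

**Lemma 1.** *For all $k\ge0$ and $m\ge1$,*

$$T_m^*T_mL_k=\lambda_k(m)L_k,\qquad\lambda_k(m)=\prod_{r=1}^k\frac{(m-r)_+}{m+r}.$$

Thus $N_k=\sum_i\lambda_k(n_i)$. Fix a degree $k$, and let $\mathbf Z_{li}=(X_{lij}Y_{ij})_{j\le n_i}$. For each subject with $n_i>k$, compute

$$\hat{\mathbf b}_{li}=\left(\frac{\langle\mathbf Z_{li},T_{n_i}L_r\rangle_{n_i}}{\lambda_r(n_i)}\right)_{r=0,\dots,k}.$$

This is a vector of polynomial contrasts in the visit number. It estimates the first $k+1$ Legendre coefficients of $\gamma_l$.

Give subject $i$ the weight $\lambda_k(n_i)$. Let $B_p$ be the smallest odd integer that is at least $16\log p$, so that $B_p\le18\log p$, and suppose that $N_k\ge2B_p$. Form blocks $\mathcal I_1,\dots,\mathcal I_{B_p}$ by assigning each subject with $n_i>k$, in turn, to a block of least current weight. With $|\cdot|$ the Euclidean norm, take

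$$\hat u_{lk}=\operatorname*{median}_{1\le b\le B_p}\left|\frac{\sum_{i\in\mathcal I_b}\lambda_k(n_i)\hat{\mathbf b}_{li}}{\sum_{i\in\mathcal I_b}\lambda_k(n_i)}\right|^2,\qquad\widehat{\mathcal M}_{k,\nu}=\{l:\hat u_{lk}>4\nu\}.\tag{2.2}$$

Once the contrasts are tabulated, this takes $O\{p(k+1)\sum_in_i\}$ operations.

## 3. Theoretical Results

Fix an integer $d\ge1$ and constants $R>0$, $\sigma>0$ and $0<M_1\le1<M_2$. We use the following conditions.

A. Before sorting, the visit times are i.i.d. and independent of the covariate and response processes. Their density $f$ satisfies $M_1\le f\le M_2$ on $[0,1]$.

B. $E\{X_l(t)^2Y(t)^2\}\le\sigma^2$ for all $l$ and $t$.

C. $u_l\ge\delta$ for all $l\in\mathcal M_\star$.

D. For $l\in\mathcal M_\star$, the function $\beta_l$ belongs to the Sobolev space $W^{d,2}[0,1]$, and $\|\beta_l^{(d)}\|\le R$.

Conditions A and C are those of Song, Yi and Zou (2014), who take $\delta=c_1n^{-2\kappa}$. Condition B follows from their boundedness and tail conditions. Dependence over time and between covariates is not otherwise restricted.

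The next lemma shows that a fixed share of the signal lies in the low degrees. It needs no smoothness of $f$, although $\gamma_l$ may have only one derivative.

**Lemma 2.** *For each $\eta>0$ there is an $\Omega_0=\Omega_0(\eta,d,M_2)$ with the following property. If A holds, $\Omega\ge\Omega_0$, and $\beta\in W^{d,2}[0,1]$ satisfies $\|\beta^{(d)}\|\le\Omega^d\|\beta\|$, then for all $k\ge0$,*

$$\|\Pi_k(\beta\circ F^{-1})\|^2\ge M_1\|\beta\|^2\left[1-\frac{(1+\eta)\Omega^2}{4M_1^2(k+1)^2}\right].$$

We now give the finite-sample properties of (2.2). Let $\nu_k=8\sigma^2B_p/N_k$ and $\boldsymbol\Sigma(t)=E\mathbf X(t)\mathbf X(t)'$.

**Theorem 1.** *Suppose that A and B hold, $N_k\ge2B_p$ and $\nu\ge\nu_k$. With probability at least $1-1/p$,*

$$\{l:\|\Pi_k\gamma_l\|^2>9\nu\}\subset\widehat{\mathcal M}_{k,\nu}\subset\{l:\|\Pi_k\gamma_l\|^2>\nu\}.$$

*On this event, $|\widehat{\mathcal M}_{k,\nu}|\le\nu^{-1}\sup_t\{\|\boldsymbol\Sigma(t)\|_{\rm op}EY(t)^2\}$.*

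So $N_k$ acts as the number of subjects available at degree $k$. To avoid choosing $k$, one can use

$$\widehat{\mathcal M}=\bigcup\big\{\widehat{\mathcal M}_{k,\nu_k}:\ 0\le k\le\sqrt p,\ N_k\ge2B_p\big\},\tag{3.1}$$

which involves $\sigma$ but not $d$, $R$, $M_1$, $M_2$ or $\delta$.

To discuss optimality, we must exclude rules that keep everything. Let $\mathcal P(\delta)$ be the class of models satisfying A–D, and define

$$\mathcal R_n(\delta)=\inf_{\widetilde{\mathcal M}}\sup_{P\in\mathcal P(\delta)}P\Big(\mathcal M_\star\not\subset\widetilde{\mathcal M}\ \text{ or }\ \#\{l\in\widetilde{\mathcal M}:u_l=0\}>\sqrt p\Big).\tag{3.2}$$

The infimum is over all possibly randomized rules based on the observed data, marginal or not. Limits are taken along sequences with $p=p_n\to\infty$, and $\delta$ and the $n_i$ may vary with $n$.

We call $\delta_n$ the *critical order* if the risk tends to zero whenever $\delta\ge C\delta_n$, and tends to one whenever $\delta/\delta_n\to0$. Here $C$ may depend only on $d,R,\sigma,M_1,M_2$. Put $\bar m=\max_in_i$.

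**Theorem 2.** *Let $K_n$ be given by (1.1).*

*(i) For all numbers of visits, the critical order for $\mathcal P(\delta)$ is $K_n^{-2d}$.*

*(ii) Suppose that $K_n^2/\bar m\to\infty$, and let*

$$\delta_n^*=R^2(2M_1K_n)^{-2d}.$$

*For each $\varepsilon\in(0,1)$,*

$$\mathcal R_n\{(1+\varepsilon)\delta_n^*\}\to0\qquad\text{and}\qquad\mathcal R_n\{(1-\varepsilon)\delta_n^*\}\to1.$$

*If $p\ge n$, the rule (3.1) attains the upper bounds in both parts.*

The lower bounds hold even with a single active covariate, independent time-invariant covariates taking the values $\pm1$, a bounded response, and known $F$. They therefore hold under the boundedness and tail conditions of Song, Yi and Zou (2014).

Since $K_n\le\bar m$, the risk tends to one whenever $\bar m$ is bounded and $\delta\to0$. By contrast, VIS with known times handles polynomially small signals from a bounded number of visits.

For balanced designs the threshold is explicit. Let $\Phi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$, which maps $[0,1]$ increasingly onto $[0,\log4]$.

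**Corollary 1.** *Suppose that $n_i=m$ for all $i$ and $\log p=o(n)$. Put $\Lambda=\log\{n/(m^d\log p)\}$.*

*(i) If $\Lambda$ is bounded above, then $K_n^{-2d}\asymp\log p/n$. If $\Lambda\to\infty$, then $K_n^{-2d}/(\log p/n)\to\infty$.*

*(ii) If $m\to\infty$ and $\Lambda\to\infty$, then Theorem 2(ii) applies and $K_n\sim m\Phi^{-1}(\min\{\Lambda/m,\log4\})$. In particular,*

$$\delta_n^*\sim\begin{cases}R^2(4M_1^2m\Lambda)^{-d}&\text{if }\Lambda=o(m),\\ R^2(2M_1m)^{-2d}&\text{if }\Lambda\ge m\log4.\end{cases}$$

There are thus three regimes. With very few visits, the threshold does not depend on $n$ or $p$. With more visits, it depends on them only through $\Lambda$. It becomes parametric at $m\asymp(n/\log p)^{1/d}$. For comparison, mean estimation with known times becomes parametric at $m\asymp n^{1/(2d)}$ (Cai and Yuan (2011)).

The same result gives the number of visits needed at the usual signal scale.

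**Corollary 2.** *Let $n_i=m$, $\delta=c_1n^{-2\kappa}$ and $\log p\asymp n^\tau$, where $c_1>0$, $0<\kappa<1/2$ and $0<\tau<1-2\kappa$. Put*

$$m_n^*=\frac{(R^2/c_1)^{1/d}\,n^{2\kappa/d}}{4M_1^2(1-2\kappa-\tau)\log n}.$$

*For each $\varepsilon\in(0,1)$, $\mathcal R_n(\delta)\to0$ if $m\ge(1+\varepsilon)m_n^*$, and $\mathcal R_n(\delta)\to1$ if $m\le(1-\varepsilon)m_n^*$.*

The dimension affects only the constant in $m_n^*$. With enough visits, every exponent $\tau<1-2\kappa$ can be handled without the times.

## 4. Gaussian Covariates

For Gaussian covariates, the size of the response also carries information about $u_l$. Let $\mathcal G(\delta)$ consist of the models in $\mathcal P(\delta)$ that satisfy one more condition.

E. For each $t$, $\mathbf X(t)$ is Gaussian, $\epsilon(t)$ is independent of $\mathbf X(t)$, and $E\epsilon(t)^4\le\sigma^4$.

Under A, B and E, the statistic

$$W_{li}=\frac1{2n_i}\sum_{j=1}^{n_i}(X_{lij}^2-1)Y_{ij}^2\tag{4.1}$$

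has mean $\int\beta_l^2f$. It uses neither the times nor their order. Fan et al. (2016) used correlations between squares in a similar way to screen for interactions. The next theorem shows that, up to constants, no procedure improves on the better of (2.2) and (4.1).

**Theorem 3.** *Suppose that $\log p\le n$, and replace $\mathcal P(\delta)$ by $\mathcal G(\delta)$ in (3.2). The following hold for all numbers of visits.*

*(i) The critical order is $\min\{K_n^{-2d},(\log p/n)^{1/2}\}$.*

*(ii) If each subject's visits are instead listed in a uniformly random order, the critical order is $(\log p/n)^{1/2}$. This upper bound does not need Condition D.*

At $\delta=c_1n^{-2\kappa}$, part (ii) allows $\log p=o(n^{1-4\kappa})$. For Gaussian covariates, the exponent $1-4\kappa$ familiar from the VIS bound is therefore exactly what can be achieved with no information about time. Knowing the order improves the rate precisely when $K_n^{-2d}=o\{(\log p/n)^{1/2}\}$.

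## 5. Numerical Example

The simulations of Song, Yi and Zou (2014) have $n=200$ and, on average, 9, 12 or 15 visits per subject. Table 1 evaluates (1.1) for balanced designs of these sizes. Linear trends lose little when the times are removed. At degree six, at most about eleven effective subjects remain.

Table 1. The effective number of subjects $N_k$ for $n=200$, rounded to the nearest integer.

| | $k=0$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $m=9$ | 200 | 160 | 102 | 51 | 20 | 6 | 1 |
| $m=12$ | 200 | 169 | 121 | 73 | 36 | 15 | 5 |
| $m=15$ | 200 | 175 | 134 | 89 | 52 | 26 | 11 |

## 6. Conclusion

Under Conditions A–D, the sequence $N_k$ determines how weak a signal can be screened from the order of the visits. Polynomial contrasts with subject weights $\lambda_k(n_i)$ attain the critical order for all numbers of visits. They attain the exact threshold when $K_n^2/\bar m\to\infty$.

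As with VIS, the results require a marginal signal and visit times that are independent of the processes. The finite-sample constants in Theorem 1 have not been optimized. The exact constant for Gaussian covariates, and an iterative version for covariates without marginal signal, remain open.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$, the $n_i$, $k$ or $\delta$. We write $K=K_n$.

From its definition, $\lambda_k(m)$ lies in $[0,1]$, is nonincreasing in $k$, is nondecreasing in $m$, and satisfies $\lambda_{2k}(m)\le\lambda_k(m)^2$. Since $(m-r)_+/(m+r)\le e^{-2r/m}$,

$$N_{k'}\le N_k\exp\{-(k'^2-k^2)/\bar m\}\qquad\text{for }k'\ge k.\tag{A.1}$$

### A.1. Upper bounds

**Proof of Lemma 1.** The beta density of $V_{j:m}$ gives

$$(T_m^*y)(v)=\sum_{j=1}^my_j\binom{m-1}{j-1}v^{j-1}(1-v)^{m-j},\qquad(T_mv^k)_j=\frac{j(j+1)\cdots(j+k-1)}{(m+1)\cdots(m+k)}.$$

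By the binomial factorial moments, $T_m^*$ maps the vector with entries $(j-1)\cdots(j-k)$ to $(m-1)\cdots(m-k)v^k$. Hence $T_m^*T_mv^k$ equals $\lambda_k(m)v^k$ plus terms of lower degree. A self-adjoint operator that preserves each space of polynomials of degree at most $k$ has the $L_k$ as eigenfunctions, and the leading coefficients give the eigenvalues. ∎

**Proof of Lemma 2.** Let $\gamma=\beta\circ F^{-1}$. It is absolutely continuous, and $\|\gamma\|^2=\int\beta^2f\ge M_1\|\beta\|^2$.

Legendre's equation is $-\{v(1-v)L_r'\}'=r(r+1)L_r$. It shows that the functions $L_r'/\{r(r+1)\}^{1/2}$, $r\ge1$, are orthonormal for the weight $v(1-v)$. It also gives $\int v(1-v)\gamma'L_r'=r(r+1)\langle\gamma,L_r\rangle$. By Bessel's inequality,

$$(k+1)^2\|\gamma-\Pi_k\gamma\|^2\le\int v(1-v)\gamma'(v)^2dv\le\frac1{M_1}\int F(1-F)\beta'^2.\tag{A.2}$$

For $\Omega\ge1$ and $0\le j\le d$, the Sobolev interpolation inequality (Adams and Fournier (2003), Chapter 5) gives

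$$\|\beta^{(j)}\|\le C_d\big(\Omega^j\|\beta\|+\Omega^{j-d}\|\beta^{(d)}\|\big)\le2C_d\Omega^j\|\beta\|.$$

Fix $x_0\in(0,1/2)$. Let $\chi$ be smooth and compactly supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[x_0,1-x_0]$. Leibniz's rule gives

$$\|(\chi\beta)^{(d)}\|\le(\Omega^d+C_\chi\Omega^{d-1})\|\beta\|\le(\Omega+C_\chi)^d\|\beta\|.$$

By Plancherel's identity and Hölder's inequality on the real line,

$$\|(\chi\beta)'\|\le\|\chi\beta\|^{1-1/d}\|(\chi\beta)^{(d)}\|^{1/d}\le(\Omega+C_\chi)\|\beta\|.$$

We have $F(1-F)\le1/4$ everywhere, and $F(1-F)\le M_2x_0$ outside $[x_0,1-x_0]$. Therefore

$$\int F(1-F)\beta'^2\le\big\{(\Omega+C_\chi)^2/4+4C_d^2M_2x_0\Omega^2\big\}\|\beta\|^2.$$

Taking first $x_0$ small and then $\Omega_0$ large makes this at most $(1+\eta)\Omega^2\|\beta\|^2/4$. The lemma follows from (A.2) and $\|\Pi_k\gamma\|^2=\|\gamma\|^2-\|\gamma-\Pi_k\gamma\|^2$. ∎

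**Proof of Theorem 1.** By A, $E\mathbf Z_{li}=T_{n_i}\gamma_l$. Lemma 1 then gives $E\hat{\mathbf b}_{li}=\mathbf b_l$, where $\mathbf b_l=(\langle\gamma_l,L_r\rangle)_{r\le k}$. The vectors $T_{n_i}L_r/\lambda_r(n_i)^{1/2}$, $r\le k$, are orthonormal. By Bessel's inequality and B,

$$\lambda_k(n_i)E|\hat{\mathbf b}_{li}|^2\le E\|\mathbf Z_{li}\|_{n_i}^2\le\sigma^2.$$

Hence the weighted mean over a block of total weight $W$ has mean squared error at most $\sigma^2/W$.

The block weights differ by at most one, so each is at least $N_k/B_p-1\ge N_k/(2B_p)$. By Markov's inequality, a block mean is farther than $\nu_k^{1/2}$ from $\mathbf b_l$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks have this property with probability at most $e^{-B_p/8}\le p^{-2}$. So, with probability at least $1-1/p$,

$$\big|\hat u_{lk}^{1/2}-\|\Pi_k\gamma_l\|\big|\le\nu^{1/2}\qquad\text{for all }l.$$

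This proves the inclusions.

For the size bound, let $\boldsymbol\beta=(\beta_1,\dots,\beta_p)'$. Applying the Cauchy–Schwarz inequality to $|\boldsymbol\beta(t)|^2=E\{\boldsymbol\beta(t)'\mathbf X(t)Y(t)\}$ gives $|\boldsymbol\beta(t)|^2\le\|\boldsymbol\Sigma(t)\|_{\rm op}EY(t)^2$. Now use $\sum_l\|\gamma_l\|^2=\int|\boldsymbol\beta|^2f$. ∎

### A.2. Tools for the lower bounds

Call $P_1,\dots,P_p$ a *single-signal family* if, under $P_l$, $\mathcal M_\star=\{l\}$ and $u_{l'}=0$ for all $l'\ne l$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence between laws of the observed data. The next lemma is a form of Fano's inequality.

**Lemma 3.** *Suppose that a class contains a single-signal family with $\max_l\mathrm{KL}(P_l,Q)=o(\log p)$ for some law $Q$. Then the risk (3.2) over that class tends to one.*

**Proof.** Success under $P_l$ implies the event $E_l=\{l\in\widetilde{\mathcal M},\ |\widetilde{\mathcal M}|\le\sqrt p+1\}$, and $\sum_lQ(E_l)\le\sqrt p+1$. Apply the inequality $E_Ph\le\mathrm{KL}(P,Q)+\log E_Qe^h$ with $h=\frac12(\log p)1_{E_l}$. This gives

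$$\tfrac12(\log p)P_l(E_l)\le\mathrm{KL}(P_l,Q)+\sqrt p\,Q(E_l).$$

The average of the right side over $l$ is at most $o(\log p)+2$. ∎

**Lemma 4.** *Let $\rho>0$, and let $\phi$ be smooth with compact support in $\{z:z(1-z)>\rho^2\}$. Write $e_\xi(z)=e^{\mathrm i\xi z}$. For each $D>0$ there is a $C_D$ such that*

$$\|\Pi_{k-1}(\phi e_\xi)\|\le C_D\xi^{-D}\qquad\text{whenever }\xi\ge1\text{ and }1\le k\le\rho\xi.$$

**Proof.** Put $s(z)=z(1-z)$ and $\mathcal Lh=-(sh')'$. Fix $r<k$, and let $\mu=r(r+1)/\xi^2\le\rho^2$ and $\chi=\phi/(s-\mu)$. Differentiation gives

$$(\xi^{-2}\mathcal L-\mu)(\chi e_\xi)=(\phi-\xi^{-1}\phi_1)e_\xi,\qquad\phi_1=\mathrm i(2s\chi'+s'\chi)+\xi^{-1}(s\chi')'.$$

The left side is orthogonal to $L_r$, because $\mathcal LL_r=r(r+1)L_r$. Hence $\int\phi e_\xi L_r=\xi^{-1}\int\phi_1e_\xi L_r$.

The support of $\phi_1$ lies in that of $\phi$. Each derivative of $\phi_1$ is bounded uniformly in $\xi\ge1$ and $\mu\in[0,\rho^2]$. We can therefore repeat the step, and obtain $|\int\phi e_\xi L_r|\le C\xi^{-D-1}$ uniformly in $r<k$. Summing the squares over $r<k\le\rho\xi$ proves the lemma. ∎

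Both lower bounds use a response that vanishes outside a random window. Fix $w\in(0,1/4]$, and put $\bar w=1-2w$ and $c(z)=1/2+\bar w(z-1/2)$. Let $U$ have a bounded density $\phi$ on $[0,1]$ and be independent of the visit times. The window is

$$J=[c(U)-w,\ c(U)+w].$$

It leaves length $\bar wU$ on its left and length $\bar w(1-U)$ on its right.

For subject $i$, let $H$ be the number of the points $F(t_{ij})$ that lie outside $J$, and let $H_-$ be the number to its left. For the points inside $J$, call $F(t_{ij})-c(U)$ the *offsets*. The count $H$ is independent of $U$. Given $(U,H)$, the offsets form a uniform sample on $[-w,w]$, independent of $H_-\sim\mathrm{Bin}(H,U)$. Thus the offsets carry no information about $U$ beyond $(H,H_-)$. For bounded $y$,

$$E\big[y(U)1\{H_-=j-1\}\mid H\big]=\frac{\{T_{H+1}(y\phi)\}_j}{H+1},\qquad j=1,\dots,H+1.\tag{A.3}$$

### A.3. Proof of Theorem 2

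**Proposition 1.** *For each $\theta>1$ there are constants $k_0$ and $C$ with the following property. If $k\ge k_0$ and $0<\delta\le R^2(2\theta M_1k)^{-2d}$, then $\mathcal P(\delta)$ contains a single-signal family with $\mathrm{KL}(P_l,Q)\le C\delta N_k$ for some $Q$ and all $l$.*

**Proof.** *Construction.* Fix $\theta_0\in(1,\theta)$. Choose a smooth density $f$ that satisfies A, is symmetric about $1/2$, and equals $M_1$ near $1/2$. This is possible because $M_1\le1<M_2$. Choose $w<1/4$ so small that $\theta_0^2(1-4w)>1$ and $f(t)=M_1$ whenever $|F(t)-1/2|\le2w$.

Let $\psi$ be smooth, even, nonzero and supported in $[-w,w]$, with $0\le\psi\le1$. Put

$$\omega=2\theta_0k,\qquad g(s)=\psi(s)\cos(\omega s),\qquad h(z)=g\{c(z)-1/2\},\qquad q=h-\Pi_{k-1}h.$$

On the support of $\psi\{c(z)-1/2\}$ we have $z(1-z)\ge(1-4w)/(4\bar w^2)>\rho^2$, where $\rho=1/(2\theta_0\bar w)$. Lemma 4, with $\xi=\bar w\omega=k/\rho$, gives

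$$\|\Pi_{k-1}h\|=O(k^{-D})\qquad\text{for every }D.\tag{A.4}$$

Since $|L_r|\le(2r+1)^{1/2}$, we have $\|\Pi_{k-1}h\|_\infty\le k\|\Pi_{k-1}h\|$. Thus $\|q\|_\infty\le2$ for large $k$. Also $\|q\|\le\|h\|\le1$.

Under $Q$, let $U$ be uniform on $[0,1]$ and let $S,X_1,\dots,X_p$ be uniform on $\{-1,1\}$, all independent. Set $X_l(t)=X_l$ and

$$Y(t)=\sigma S\,g\{F(t)-c(U)\}.$$

For $0<a\le1/2$, let $P_l$ have density $1+aX_lSq(U)$ with respect to $Q$, independently for each subject. Under $P_l$ the covariates remain independent and uniform on $\{-1,1\}$, and

$$E\{Y(t)\mid\mathbf X\}=X_l\,a\sigma\Gamma\{F(t)\},\qquad\Gamma(v)=\int_0^1g\{v-c(z)\}q(z)\,dz.$$

So (2.1) holds with $\alpha_l=\beta_l=a\sigma\Gamma\circ F$, and all other joint and marginal coefficients are zero. Conditions A and B hold.

*Signal and smoothness.* Replacing $q$ by $h$ in $\Gamma(1/2+s)$ gives $(g*g)(s)/\bar w$, where

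$$(g*g)(s)=\tfrac12(\psi*\psi)(s)\cos(\omega s)+\tfrac12\int\psi(s/2-y)\psi(s/2+y)\cos(2\omega y)\,dy.$$

By integration by parts in $y$, the last term and its first $d$ derivatives in $s$ tend uniformly to zero as $k\to\infty$. By (A.4) and $\|g^{(j)}\|_\infty=O(k^j)$, the same is true of the contribution of $\Pi_{k-1}h$ to $\Gamma$.

The function $\Psi=\psi*\psi/(2\bar w)$ is nonzero and supported in $[-2w,2w]$. We have $F(t)-1/2=M_1(t-1/2)$ whenever $|F(t)-1/2|\le2w$. Hence

$$\Gamma\{F(t)\}=\Psi\{M_1(t-\tfrac12)\}\cos\{M_1\omega(t-\tfrac12)\}+o(1)\qquad\text{in }C^d[0,1].$$

It follows that $\|\Gamma\circ F\|$ has a positive limit and that, for large $k$,

$$\frac{\|(\Gamma\circ F)^{(d)}\|}{\|\Gamma\circ F\|}=(M_1\omega)^d\{1+o(1)\}\le(2\theta M_1k)^d.$$

Take $a=\delta^{1/2}/(\sigma\|\Gamma\circ F\|)$. For large $k$ we then have $a^2\le C\delta$, $a\le1/2$, $u_l=\delta$ and $\|\beta_l^{(d)}\|\le R$. Thus $P_l\in\mathcal P(\delta)$.

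*Information.* For subject $i$, reveal $\mathbf X$ and $H$. If $H<n_i$, also reveal $S$, $H_-$ and the offsets. These quantities determine the observed data. If $H=n_i$, all responses are zero. Otherwise the responses are $H_-$ zeros, then the values of $\sigma Sg$ at the sorted offsets, then $H-H_-$ zeros.

The likelihood ratio of the revealed quantities is the conditional expectation, under $Q$, of $1+aX_lSq(U)$. It equals one if $H=n_i$, because $S$ is not revealed. Otherwise, by (A.3) with $\phi=1$, it equals

$$1+aX_lS\,(T_{H+1}q)_{H_-+1},$$

and $H_-$ is uniform on $\{0,\dots,H\}$ given $H$. The $\chi^2$ divergence for this subject is therefore

$$a^2E\big[1\{H<n_i\}\,\|T_{H+1}q\|_{H+1}^2\big]\le a^2\lambda_k(n_i).$$

Here we used Lemma 1, $\Pi_{k-1}q=0$, $\|q\|\le1$ and $H+1\le n_i$. Since $\mathrm{KL}\le\chi^2$, additivity over subjects and the data-processing inequality give $\mathrm{KL}(P_l,Q)\le a^2N_k$. ∎

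**Proof of Theorem 2(i).** For the lower bound, let $\delta K^{2d}\to0$. Apply Proposition 1 with $\theta=2$ and $k=\max(K,k_0)$. Its condition on $\delta$ eventually holds, and

$$\delta N_k\le\delta N_K\le\delta K^{2d}\log p=o(\log p).$$

Lemma 3 applies.

For the upper bound, let $\delta\ge CK^{-2d}$. Put $K_0=\max(7,\Omega_0/M_1)$, with $\Omega_0$ taken from Lemma 2 at $\eta=1$. If $K<K_0$, a large $C$ gives $\delta>\sigma^2\ge u_l$ for all $l$. Then $\mathcal M_\star$ is empty and the empty set succeeds.

If $K\ge K_0$, take $k=K-1$. By the definition of $K$,

$$N_k>k^{2d}\log p\ge2B_p,\qquad\nu_k\le144\sigma^24^dK^{-2d}.$$

If $C\ge R^2M_1^{-2d}$, each active $\beta_l$ satisfies the hypothesis of Lemma 2 with $\Omega=M_1K$. Hence $\|\Pi_k\gamma_l\|^2\ge M_1\delta/2$, which exceeds $9\nu_k$ for large $C$. By Theorem 1, with probability at least $1-1/p$ the set $\widehat{\mathcal M}_{k,\nu_k}$ contains $\mathcal M_\star$ and contains no $l$ with $u_l=0$. ∎

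**Proof of Theorem 2(ii).** The hypothesis implies that $K\to\infty$.

Let $\delta=(1+\varepsilon)\delta_n^*$, and put $\theta=(1+\varepsilon)^{-1/(2d)}$. Choose $\theta_1\in(\theta,1)$ and $\eta>0$ with $(1+\eta)\theta^2<\theta_1^2$. Apply Lemma 2 with

$$\Omega=(R^2/\delta)^{1/(2d)}=2\theta M_1K,\qquad k=\lfloor\theta_1K\rfloor.$$

It gives $\|\Pi_k\gamma_l\|^2\ge c\delta$ for all active $l$. By (A.1) and the definition of $K$,

$$N_k\ge(K-1)^{2d}(\log p)\exp\big[\{(K-1)^2-k^2\}/\bar m\big].$$

The exponential factor tends to infinity. So $N_k\ge2B_p$ eventually and $\nu_k=o(\delta)$. Theorem 1 gives $\mathcal R_n(\delta)\to0$.

Now let $\delta=(1-\varepsilon)\delta_n^*$. Put $\theta=(1-\varepsilon)^{-1/(4d)}$ and $k=\lfloor\theta K\rfloor$. Then $\delta\le R^2(2\theta M_1k)^{-2d}$, and by (A.1),

$$\delta N_k\le\delta K^{2d}(\log p)\exp\{-(k^2-K^2)/\bar m\}=o(\log p).$$

Proposition 1 and Lemma 3 give $\mathcal R_n(\delta)\to1$.

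Finally, suppose that $p\ge n$. Since $N_k\le n$, we have $K-1\le(n/\log p)^{1/(2d)}\le\sqrt p$. The degrees used in both upper bounds therefore occur in (3.1). By Theorem 1 and a union bound, (3.1) contains some $l$ with $u_l=0$ with probability at most $(\sqrt p+1)/p$. ∎

### A.4. Proofs of the corollaries

**Proof of Corollary 1.** (i) Let $x=(n/\log p)^{1/(2d)}$. Then $x\to\infty$ and $K\le\lceil x\rceil$. If $\Lambda$ is bounded above, then $x^2\le Cm$. For $1\le k\le cx$ with $c$ small, we have $\lambda_k(m)\ge1-k(k+1)/m\ge1/2$ and $k^{2d}\log p<n/2$. Hence $K>cx$.

If $\Lambda\ge1$ and $k\ge(m\Lambda)^{1/2}$, then (A.1) gives $N_k\le ne^{-\Lambda}=m^d\log p\le k^{2d}\log p$. So $K\le2(m\Lambda)^{1/2}$, and

$$K^{-2d}\ge(\log p/n)\,e^\Lambda(4\Lambda)^{-d}.$$

(ii) The inequality that defines $K$ can be written as

$$-\log\lambda_k(m)+d\log(k^2/m)\ge\Lambda.\tag{A.5}$$

For $k<m$ we have $-\log\lambda_k(m)=\sum_{r=1}^k\Phi'(r/m)$. Since $\Phi'$ is nonnegative and increasing,

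$$m\Phi(k/m)\le-\log\lambda_k(m)\le m\Phi\{(k+1)/m\}.$$

The expansion $\Phi(x)=\sum_{j\ge1}x^{2j}/\{j(2j-1)\}$ shows that $\Phi(x)/x^2$ increases from $1$ to $\log4$.

Let $\bar k=m\Phi^{-1}(\min\{\Lambda/m,\log4\})$. Then

$$\min(\Lambda/\log4,\ m)\le\bar k^2/m\le\Lambda,$$

so $\bar k^2/m\to\infty$. It follows that (A.5) eventually holds at $k=\lceil\bar k\rceil$. This includes the case $k=m$, where $\lambda_k(m)=0$.

For fixed $\theta<1$ and $k+1\le\theta\bar k$, the left side of (A.5) is at most $\theta^2\Lambda+d\log\Lambda$, which is eventually less than $\Lambda$. Thus $K\sim\bar k$. The two special cases follow from $\Phi(x)\sim x^2$ as $x\to0$ and $\Phi(1)=\log4$. ∎

**Proof of Corollary 2.** The risk is nonincreasing in $m$, because deleting a uniformly chosen visit from each subject produces the experiment with $m-1$ visits. It therefore suffices to take $m\sim(1\pm\varepsilon)m_n^*$. Then $\Lambda\sim(1-2\kappa-\tau)\log n=o(m)$. Corollary 1 gives $\delta_n^*/\delta\to(1\pm\varepsilon)^{-d}$, and Theorem 2(ii) applies. ∎

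### A.5. Proof of Theorem 3

*Upper bounds.* Fix $t$ and write $\tilde Y=\mathbf X(t)'\boldsymbol\alpha(t)$. The Gaussian fourth-moment formula gives $EX_l^2\tilde Y^2=E\tilde Y^2+2\beta_l^2$. By the independence in E,

$$E(X_l^2-1)Y^2=2\beta_l^2.$$

Together with B, this gives $E\tilde Y^2\le EY^2\le\sigma^2$. Using $Y^4\le8(\tilde Y^4+\epsilon^4)$, $E(X_l^2-1)^4=60$ and $E\tilde Y^8\le105\sigma^8$, we obtain

$$E(X_l^2-1)^2Y^4\le\{8(6300)^{1/2}+16\}\sigma^4\le(26\sigma^2)^2.$$

So $W_{li}$ has mean $\int\beta_l^2f$ and standard deviation at most $13\sigma^2$.

If $n\ge2B_p$, split the subjects into $B_p$ blocks of size at least $n/(2B_p)$, and take the median of the block means of $W_{li}$. Put $\Delta_n=156\sigma^2(\log p/n)^{1/2}$. As in the proof of Theorem 1, with probability at least $1-1/p$ every median is within $\Delta_n$ of $\int\beta_l^2f$. Keeping the covariates whose median exceeds $\Delta_n$ then succeeds if $M_1\delta>2\Delta_n$.

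If $n<2B_p$, then $\delta\ge C(\log p/n)^{1/2}$ with large $C$ forces $\mathcal M_\star$ to be empty. Neither case uses D or the order of the visits. Together with Theorem 2(i), this proves both upper bounds.

*Construction for the lower bounds.* Let $\delta_n\le1$ be the claimed critical order, and let $\delta/\delta_n\to0$. Put $\omega=20\delta_n^{-1/(2d)}$. Take $f=1$ and $w=1/4$, and let $U$ have a fixed smooth density $\phi$ supported in $[1/4,3/4]$. The window $J$ then always contains $[3/8,5/8]$.

Let $g(s)=\psi(s)\cos(\omega s)$, where $\psi$ is smooth, even, nonzero and supported in $[-1/8,1/8]$, with $0\le\psi\le1$. Uniformly in $\omega\ge20$, we have $\int g^2\ge c$ and $\int(g^{(d)})^2\le C\omega^{2d}$. Write

$$g(s)=\sum_{r\ge0}g_r\cos(2\pi rs),\qquad|s|\le1/2.$$

Integration by parts gives $|g_r|\le C_D(1+|2\pi r-\omega|)^{-D}$ for every $D$. Consequently,

$$\sum_r|g_r|^{1/2}<\infty,\qquad\sum_r|g_r|\le C_0,\qquad\sum_{2\pi r<\omega/2}|g_r|\le C\omega^{-2d},\tag{A.6}$$

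where $C_0$ does not depend on $\omega$.

Let the covariates be time-invariant. Let $X_1,\dots,X_p$ and $\zeta_r,\zeta_r'$, $r\ge0$, be independent standard normal variables, independent of $U$. With $\sigma_0^2=\sigma^2/(2C_0)$ and $s=t-c(U)$, define

$$\epsilon(t)=\sigma_01_J(t)\sum_r|g_r|^{1/2}\{\zeta_r\cos(2\pi rs)+\zeta_r'\sin(2\pi rs)\}.\tag{A.7}$$

Under $Q$, let $Y=\epsilon$. Under $P_l$, let

$$Y(t)=aX_lg(t-1/2)+\epsilon(t),\qquad a^2=\delta\Big/\int g^2.$$

Then $u_l=\delta$ and $\|\beta_l^{(d)}\|^2\le C\delta/\delta_n\to0$. Also $E\epsilon(t)^4\le3\sigma^4/4$, and $EX_{l'}^2Y(t)^2\le3a^2+\sigma^2/2$ for all $l'$. So the $P_l$ eventually form a single-signal family in $\mathcal G(\delta)$.

Under $P_l$, the response has the form (A.7) with $\boldsymbol\zeta=(\zeta_r,\zeta_r')_r$ replaced by $\boldsymbol\zeta^*=\boldsymbol\zeta+bX_l\boldsymbol\mu(U)$. Here $b=a/\sigma_0$ and

$$\boldsymbol\mu_r(U)=\operatorname{sgn}(g_r)|g_r|^{1/2}\big(\cos\{\pi r(U-\tfrac12)\},\ -\sin\{\pi r(U-\tfrac12)\}\big).$$

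Note that $|\boldsymbol\mu(U)|^2\le C_0$. Under $Q$, put $\boldsymbol\zeta^*=\boldsymbol\zeta$.

*Information.* For subject $i$, reveal $\mathbf X$, $\boldsymbol\zeta^*$, the offsets, and counts $\mathcal H$ defined as follows. In part (i), $\mathcal H=(H,H_-)$ if $H<n_i$, and $\mathcal H=H$ if $H=n_i$. In part (ii), $\mathcal H=H$ always. The observed data can be generated from the revealed quantities, in the same way under $P_l$ and $Q$.

Given $\mathbf X$, $U$ and the times, the likelihood ratio of $\boldsymbol\zeta^*$ is

$$\exp\{bX_l\boldsymbol\mu(U)'\boldsymbol\zeta^*-b^2X_l^2|\boldsymbol\mu(U)|^2/2\}.$$

Average it over $U$ given $\mathcal H$, square, and integrate under $Q$. With $U$ and $\tilde U$ conditionally i.i.d. given $\mathcal H$, the $\chi^2$ divergence for subject $i$ satisfies

$$1+\chi_i^2=E\exp(b^2X_l^2G)=E(1-2b^2G)^{-1/2},\qquad G=\sum_r|g_r|\cos\{\pi r(U-\tilde U)\}.$$

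Since $|G|\le C_0$ and $b\to0$, we eventually have

$$\chi_i^2\le b^2EG+Cb^4,\qquad EG=\sum_r|g_r|\,E\big|E(e^{\mathrm i\pi rU}\mid\mathcal H)\big|^2.\tag{A.8}$$

By (A.6), the terms with $2\pi r<\omega/2$ contribute at most $C\omega^{-2d}$ to $EG$. For any other term, put $\xi=\pi r\ge\omega/4$.

If $\mathcal H=H$, the inner expectation equals $\int\phi e_\xi$. This is $O(\omega^{-2d})$ because $\phi$ is smooth.

The remaining case is part (i) with $H<n_i$. Here $\omega\ge20K$, so $2K\le0.4\,\xi$. Also $z(1-z)\ge3/16>0.4^2$ on the support of $\phi$. The inner expectation has modulus at most one, so its squared modulus is at most its modulus. By (A.3), Lemma 1 and Lemma 4,

$$\begin{aligned}E\Big[\big|E(e^{\mathrm i\xi U}\mid\mathcal H)\big|^2\ \Big|\ H\Big]&\le\frac1{H+1}\sum_j\big|\{T_{H+1}(\phi e_\xi)\}_j\big|\le\|T_{H+1}(\phi e_\xi)\|_{H+1}\\&\le\lambda_{2K}(H+1)^{1/2}\|\phi\|+\|\Pi_{2K-1}(\phi e_\xi)\|\\&\le C\{\lambda_K(n_i)+\omega^{-2d}\}.\end{aligned}$$

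Insert these bounds into (A.8), and use $b^2\le C\delta$, $\delta\le\delta_n$ and $\omega^{-2d}\le\delta_n$. In part (i), summing over subjects gives

$$\mathrm{KL}(P_l,Q)\le C\delta(N_K+n\delta_n)\le2C(\delta/\delta_n)\log p,$$

because $\delta_nN_K\le\log p$ and $n\delta_n^2\le\log p$. In part (ii) the same bound holds without the term $N_K$. Lemma 3 completes the proof. ∎

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*. 2nd edition. Academic Press, Amsterdam.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* **38**, 2422-2464.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Statist.* **42**, 1819-1849.

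Chu, W., Li, R. and Reimherr, M. (2016). Feature screening for time-varying coefficient models with ultrahigh-dimensional longitudinal data. *Ann. Appl. Statist.* **10**, 596-617.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31**, 325-343.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* **23**, 151-178.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106**, 544-557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *J. Amer. Statist. Assoc.* **109**, 1270-1284.

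Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. Ser. B* **52**, 105-124.

Kumar, A. (2013). Bandlimited signal reconstruction from the distribution of unknown sampling locations. arXiv:1303.1285.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Serfling, R. and Xiao, P. (2007). A contribution to multivariate L-moments: L-comoment matrices. *J. Multivariate Anal.* **98**, 1765-1781.

Song, R., Yi, F. and Zou, H. (2014). On varying-coefficient independence screening for high-dimensional varying-coefficient models. *Statist. Sinica* **24**, 1735-1752.

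Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.
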